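\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}
\title{The Complexity of Stochastic Optimization with\\ Markovian Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance sampling judges a sampling scheme by the variance of one stochastic gradient. This criterion is designed for independent draws. We determine what replaces it when the examples of a convex finite sum are drawn by a Markov chain. For every irreducible chain, and every choice of individual Lipschitz or smoothness constants, we give the optimal oracle complexity up to logarithmic factors, once the budget exceeds the hitting time of the chain. The answer is an explicit norm of the matrix of hitting times. For Lipschitz losses and a reversible chain that visits examples in proportion to their Lipschitz constants, the normalized complexity is $\epsilon^{-2}+t_2/\epsilon$ with subgradients and $t_2/\epsilon$ with proximal steps, where $t_2^2$ is the sum of the squared relaxation times of the chain. So neither the mixing time nor the hitting time is the governing parameter. The upper bounds come from one new primal-dual update. The lower bounds hold for randomized algorithms that know the whole sample path in advance.
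\end{abstract}

\section{Introduction}
The speed of a stochastic method for minimizing $\frac1n\sum_i\phi_i(w)+\lambda r(w)$ depends on how the examples are sampled. Zhao and Zhang~\cite{zz} made this dependence explicit for independent draws from a distribution $p$. If $\phi_i$ is $L_i$-Lipschitz and the solution has norm at most $R$, their proximal stochastic gradient method reaches accuracy $\epsilon$ in $R^2V/\epsilon^2$ steps, where
\[
V=\frac1{n^2}\sum_{i=1}^n\frac{L_i^2}{p_i}.
\]
Minimizing $V$ gives the rule $p_i\propto L_i$.

Independent draws are often unavailable. The data may sit on the nodes of a network, in shards that are costly to load, or in a file that is read in order. The examples then arrive along a Markov chain, and $p$ is only its stationary distribution. Existing guarantees charge for this through the mixing time $\tmix$ or the maximal hitting time $\tau$. They are tight on some chains, but they do not say how good a given sampler is.

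We answer that question for every irreducible chain. Two quantities, $\Gamma$ for Lipschitz losses and $\Lambda$ for smooth losses, are computed from the hitting times and the constants of the individual losses. Up to logarithmic factors, and for budgets beyond $\tau$, the optimal number of steps is as follows.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Problem & Oracle & Number of steps\\\hline\hline
Lipschitz losses & subgradient & $R^2V/\epsilon^2+R\Gamma/\epsilon$\\
Lipschitz losses & proximal & $R\Gamma/\epsilon$\\
smooth losses, $1$-strongly convex $r$ & gradient & $(\Lambda/\sqrt\lambda)\log(1/\epsilon)$\\\hline
\end{tabular}
\end{center}
The first row shows that the variance $V$ remains the leading term for every chain, with no mixing factor. Dependence between draws costs an additive term. With proximal steps, that term is the entire cost.

The cost often has a spectral form. Let $1,\xi_2,\ldots,\xi_n$ be the eigenvalues of the chain, and put
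\begin{equation}\label{eq:t2}
t_2=\Big(\sum_{k=2}^n|1-\xi_k|^{-2}\Big)^{1/2}.
\end{equation}
For a reversible chain with $p_i\propto L_i$, $\Gamma$ equals $t_2$ times the mean Lipschitz constant, up to a logarithm. Independent draws have $t_2=\sqrt{n-1}$, which is the familiar factor in accelerated variance reduction. A random walk on a four-dimensional torus has $\tmix\asymp\sqrt n$ and $\tau\asymp n$, yet $t_2\asymp\sqrt{n\log n}$. For budgets beyond $n$, it is therefore as good as independent sampling up to logarithms.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects facts about Markov chains. Section~\ref{sec:main} contains the algorithms and the lower bounds. Section~\ref{sec:app} derives the spectral formula and evaluates several samplers. Section~\ref{sec:conclusion} states what remains open.

\section{Related Work}\label{sec:related}
Non-uniform independent sampling was analyzed for stochastic gradient methods in~\cite{zz,nsw}, for dual coordinate ascent in~\cite{zz}, and for accelerated methods in~\cite{lz1,aqry}. Woodworth and Srebro~\cite{ws} gave tight bounds for equal constants when the algorithm may query any example. Their accelerated rates carry a factor $\sqrt n$ for randomized algorithms and a factor $n$ for deterministic ones. These are the orders of $t_2$ for independent draws and for cyclic order.

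Subgradient methods driven by a Markov chain appear in Johansson, Rabi and Johansson~\cite{jrj}. Duchi et al.~\cite{dajj} proved the rate $\sqrt{\tmix/T}$ and its optimality over the class of all processes with a given mixing time. Accelerated methods with a mixing factor are given in~\cite{bez}. Ayache and El Rouayheb~\cite{ae} implemented importance sampling by a random walk. Primal-dual methods along random walks were studied in~\cite{walkman,hendrikx}.

The closest work is that of Even~\cite{even}, who gave a variance-reduced method and a lower bound in terms of the hitting time; see also Powell and Lyu~\cite{pl}. That lower bound is consistent with our results. If all the curvature sits on two mutually distant examples, $\Lambda$ does scale with $\tau$. For other smoothness constants it can be polynomially smaller.

Two reductions give accelerated rates for a general chain with equal constants. One waits until every example has appeared and takes a full step, which costs a factor $\tau$. The other discards $\tmix$ examples between uses and runs an optimal method for independent draws, which costs a factor $\tmix\sqrt n$. We know of no published bound that improves polynomially on both, and of no matching bounds for each individual chain.

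Several of our tools are borrowed. The primal step resembles SAGA~\cite{saga} and Point-SAGA~\cite{psaga}. Correcting a Lyapunov function by a solution of the Poisson equation is classical~\cite{bmp}. We pass from distances to objective values by localization~\cite{fkt}. The local query points and gradient extrapolation for smooth losses are due to Lan and Zhou~\cite{lz1,lz2}. The hard instances use the standard building blocks of~\cite{nesterov,ws}, and Lemma~\ref{lem:dual} follows Pietsch's domination argument~\cite{pietsch}. The new ingredients are the dual update in Lemma~\ref{lem:main} and the placement of the hard blocks on level sets of hitting times. Peres et al.~\cite{psss} showed that, for lazy reversible transitive chains, $t_2$ is the order of the time until two independent trajectories intersect.

\section{Preliminaries}\label{sec:prelim}
Norms on $\R^d$ are Euclidean, $n\ge2$, and $C$ denotes an absolute constant.

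\begin{definition}
A sampler is an irreducible, possibly periodic, Markov chain $i_1,i_2,\ldots$ on $\{1,\ldots,n\}$, with transition matrix $\Pi$ and stationary distribution $p$. Let $h_{xj}$ be the expected time to reach $j$ from $x$, with $h_{jj}=0$. Put
\[
\tau=\max_{x,j}h_{xj},\qquad M_{xj}=\sum_yp_yh_{yj}-h_{xj}.
\]
\end{definition}
Thus $M_{xj}$ is the time saved in reaching $j$ by starting from $x$ and not from $p$. Clearly $\tau\ge1$, $|M_{xj}|\le\tau$ and $|M_{xj}-M_{yj}|\le\tau$. The following facts are standard~\cite[Chapter 2]{af}.

\begin{prop}\label{prop:Z}
The mean return time to $j$ is $1/p_j$, so $1/p_j\le2\tau$. The matrix $Z=(I-\Pi+\one p^\top)^{-1}-\one p^\top$ satisfies $Z_{xj}=p_jM_{xj}$, $Z\one=0$, $p^\top Z=0$, and $(I-\Pi)Z=Z(I-\Pi)=I-\one p^\top$.
\end{prop}
Let $\Pi^*_{yj}=p_j\Pi_{jy}/p_y$ be the time reversal. The last two identities read
\begin{align}
\sum_y\Pi_{xy}M_{yj}&=M_{xj}+1-\one\{x=j\}/p_j,\label{eq:forward}\\
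\sum_j\Pi^*_{yj}M_{xj}&=M_{xy}+1-\one\{x=y\}/p_x.\label{eq:backward}
\end{align}
The algorithms rest on~\eqref{eq:forward}, and the lower bounds on~\eqref{eq:backward}.

\begin{definition}
For weights $m\in(0,\infty)^n$, put
\[
G_{xj}=M_{xj}-\frac{\sum_km_kM_{xk}}{\sum_km_k},\qquad Q(m)=\max_x\sum_jm_jG_{xj}^2.
\]
A list $g=(g_1,\ldots,g_n)$ of numbers or vectors is balanced if $\sum_jg_j=0$. We write $\|g\|_m^2=\sum_j\|g_j\|^2/m_j$.
\end{definition}
For balanced $g$ we have $Gg=Mg$. The Cauchy--Schwarz inequality, with equality at $g_j\propto m_jG_{xj}$, gives
\begin{equation}\label{eq:var}
\sum_jm_jG_{xj}^2=\min_c\sum_jm_j(M_{xj}-c)^2=\max\{(Mg)_x^2:\ g\in\R^n\text{ balanced},\ \|g\|_m\le1\}.
\end{equation}
By~\eqref{eq:forward}, every balanced $g$ satisfies the Poisson equation
\begin{equation}\label{eq:poisson}
(Mg)_x-(\Pi Mg)_x=g_x/p_x.
\end{equation}
In particular $Q(m)>0$.

\section{Stochastic Optimization with Markovian Importance Sampling}\label{sec:main}
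Let $\phi_i:\R^d\to\R$ be convex, let $r$ be a known closed proper convex function, and let $\lambda>0$. Write $f_i=\phi_i/n$ and $f=\sum_if_i$. The problem is
\[
\min_w\ P(w):=f(w)+\lambda r(w),
\]
and $w^*$ denotes a minimizer. The algorithm knows $\Pi$ and the constants of the losses. At step $t$ it observes $i_t$ and makes one query to $f_{i_t}$, at a point $w$ of its choice. The \emph{first-order oracle} returns the value and a subgradient. The \emph{proximal oracle} also returns $\arg\min_y[f_{i_t}(y)+\|y-w\|^2/(2\eta)]$ for a chosen $\eta>0$.

Both algorithms run in phases. A phase has a length $S$, a step size $\eta$, weights $m$, a positive probability vector $q$, and a known $\mu$-strongly convex function $\psi$. It aims at the minimizer $u$ of $f+\psi$. With $Q=Q(m)$, define
\[
\chi_i=\sum_y\Pi_{iy}\sum_jm_jG_{yj}G_{ij},\qquad \frac1{\eta_i}=\frac1\eta\Big(1-\frac{\chi_i}{2Q}\Big).
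\]
Since $|\chi_i|\le Q$, each $\eta_i$ is positive. The phase starts from a point $z^0$ and a balanced table $\theta^0$. At step $t$, with $i=i_t$, it chooses a convex model $F_t:\R^d\to\R$ of $f_i$ and sets
\begin{align}
z^t&=\arg\min_w\Big[\frac{F_t(w)+q_i\psi(w)-\ip{\theta_i^{t-1}}{w}}{p_i}+\frac{\|w-z^{t-1}\|^2}{2\eta_i}\Big],\label{eq:primal}\\
\theta_j^t&=\theta_j^{t-1}-\frac{m_jG_{ij}}{2\eta Q}\,\Delta_t\quad\text{for all }j,\qquad\text{where }\Delta_t=z^t-z^{t-1}.\label{eq:dual}
\end{align}
The table stays balanced because $\sum_jm_jG_{ij}=0$. Update~\eqref{eq:dual} changes the entry of every example, according to how soon the chain is expected to reach it.

Choose $a_j^*\in\partial f_j(u)$ and $\zeta^*\in\partial\psi(u)$ with $\sum_ja_j^*+\zeta^*=0$. Then $\theta_j^*=a_j^*+q_j\zeta^*$ is a balanced table. The optimality condition of~\eqref{eq:primal} is
\begin{equation}\label{eq:opt}
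\Delta_t/\eta_i=-(a^t+q_i\zeta^t-\theta_i^{t-1})/p_i,\qquad a^t\in\partial F_t(z^t),\quad\zeta^t\in\partial\psi(z^t).
\end{equation}
Within a phase, expectations are conditional on the earlier history and on the first index, which is arbitrary.

\begin{lemma}\label{lem:main}
If each $F_t$ is determined by the history up to step $t$, then
\begin{multline*}
\E\Big[\sum_{t=1}^S\Big(\frac{\ip{a^t-a_{i_t}^*}{z^t-u}+\mu q_{i_t}\|z^t-u\|^2}{p_{i_t}}+\frac{\|\Delta_t\|^2}{4\eta}\Big)+\frac{\|z^S-u\|^2}{4\eta}\Big]\\
\le\frac{3\|z^0-u\|^2}{4\eta}+2\eta Q\|\theta^0-\theta^*\|_m^2.
\end{multline*}
\end{lemma}
\begin{proof}
Put $e^t=\theta^t-\theta^*$ and
\[
\Phi_t=\frac{\|z^t-u\|^2}{2\eta}+\ip{(Ge^t)_{i_{t+1}}}{z^t-u}+\eta Q\|e^t\|_m^2.
\]
Since $\|(Ge)_x\|\le\sqrt Q\|e\|_m$, the middle term is at most $\|z^t-u\|^2/(4\eta)+\eta Q\|e^t\|_m^2$ in absolute value. Hence $\Phi_S\ge\|z^S-u\|^2/(4\eta)$, and $\Phi_0$ is at most the right side of the claim.

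Fix $t$, write $i=i_t$ and $e=e^{t-1}$, and let $\E_t$ average over $i_{t+1}$. By~\eqref{eq:dual} and~\eqref{eq:poisson},
\begin{align*}
\frac{\|z^t-u\|^2}{2\eta}&=\frac{\|z^{t-1}-u\|^2}{2\eta}+\frac{\ip{\Delta_t}{z^t-u}}\eta-\frac{\|\Delta_t\|^2}{2\eta},\\
\E_t(Ge^t)_{i_{t+1}}&=(Ge)_i-\frac{e_i}{p_i}-\frac{\chi_i}{2\eta Q}\Delta_t,\\
\eta Q\|e^t\|_m^2&\le\eta Q\|e\|_m^2-\ip{(Ge)_i}{\Delta_t}+\frac{\|\Delta_t\|^2}{4\eta}.
\end{align*}
In $\E_t\Phi_t-\Phi_{t-1}$ the terms containing $(Ge)_i$ cancel, and so
\[
\E_t\Phi_t-\Phi_{t-1}\le\ip{\Delta_t/\eta_i-e_i/p_i}{z^t-u}-\|\Delta_t\|^2/(4\eta).
\]
By~\eqref{eq:opt}, $\Delta_t/\eta_i-e_i/p_i=-(a^t-a_i^*+q_i(\zeta^t-\zeta^*))/p_i$. Strong convexity gives $\ip{\zeta^t-\zeta^*}{z^t-u}\ge\mu\|z^t-u\|^2$. Now sum over $t$.
\end{proof}

Let $N_j$ count the visits to $j$ during the phase, and let $N=\sum_jq_jN_j/p_j$. The \emph{output} of the phase is
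\[
z^+=\frac1N\sum_{t=1}^S\frac{q_{i_t}}{p_{i_t}}z^t\quad\text{if }N\ge S/2,\qquad z^+=z^0\quad\text{otherwise}.
\]
For $S\ge\tau$, convexity and Lemma~\ref{lem:visits} in the Appendix give
\begin{equation}\label{eq:output}
\E\|z^+-u\|^2\le\frac2S\,\E\sum_{t=1}^S\frac{q_{i_t}}{p_{i_t}}\|z^t-u\|^2+\frac{36\tau}S\|z^0-u\|^2.
\end{equation}

\subsection{Lipschitz Losses}
Let $\phi_j$ be $L_j$-Lipschitz, with $L_j>0$. Put $l_j=L_j/n$ and $\bar L=\sum_jl_j$, so that $V=\sum_jl_j^2/p_j$. Call $m$ \emph{feasible} if $\sum_jl_j^2/m_j\le1$, and define
\begin{equation}\label{eq:Gamma}
\Gamma=\inf\{\sqrt{Q(m)}:\ m\text{ feasible}\}.
\end{equation}

\subsubsection{Algorithm}
Lemma~\ref{lem:main} controls distances. To control the objective, Algorithm~\ref{alg:lip} solves a sequence of increasingly regularized problems. Write $V'=V$ under Option I and $V'=0$ under Option II.

\begin{algorithm}[ht]
\caption{Markovian importance sampling for Lipschitz losses}\label{alg:lip}
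\begin{algorithmic}
\STATE {\bf Input}: $R>0$, $0<\epsilon\le\bar LR$, and a feasible $m$ with $Q=Q(m)\le2\Gamma^2$.
\STATE {\bf Initialize}: $w^0=0$, $q_j=l_j/\bar L$, $J=\lceil\log_2(2\bar LR/\epsilon)\rceil$, $\bar S=70R\sqrt Q/\epsilon+4900R^2V'/\epsilon^2$.
\STATE Let $\mu_k=4^k\epsilon/R^2$ and $S_k=\lceil\max\{(2/3)^k\bar S,\,288\tau\}\rceil$.
\FOR{$k=0,\ldots,J-1$}
\STATE Set $\psi=\lambda r+\frac{\mu_k}2\|\cdot-w^k\|^2$, $\eta=12/(\mu_kS_k)$, $z^0=w^k$, $\theta^0=0$;
\STATE Run a phase of length $S_k$ with one of the following models, and let $w^{k+1}$ be its output;
\STATE \quad{\bf Option I:} $F_t(w)=\ip{a^t}{w}$ with $a^t\in\partial f_{i_t}(z^{t-1})$;
\STATE \quad{\bf Option II:} $F_t=f_{i_t}$;
\ENDFOR
\STATE {\bf Output}: $\hat w=\arg\min_w[\lambda r(w)+\frac{\mu_J}2\|w-w^J\|^2]$.
\end{algorithmic}
\end{algorithm}

Option I makes one first-order query per step. Option II makes one proximal query per step if $r=0$ or $r=\frac12\|\cdot\|^2$. For other regularizers it requires solving~\eqref{eq:primal} with $f_i$ and $r$ together.

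\subsubsection{Analysis}
\begin{thm}\label{thm:lip}
Let $\|w^*\|\le R$. For every sampler and every initial state, Algorithm~\ref{alg:lip} achieves $\E P(\hat w)-P(w^*)\le\epsilon$ in
\[
O\Big(\frac{R^2V'}{\epsilon^2}+\frac{R\Gamma}\epsilon+\tau\log\frac{2\bar LR}\epsilon\Big)
\]
steps.
\end{thm}
\begin{proof}
Consider one phase. We have $\|a_j^*\|\le l_j$ and $\|\zeta^*\|\le\bar L$. Thus $\|\theta_j^*\|\le2l_j$ and $\|\theta^*\|_m^2\le4$. Under Option II, monotonicity of $\partial f_i$ gives $\ip{a^t-a_i^*}{z^t-u}\ge0$. Under Option I, monotonicity at $z^{t-1}$ gives
\[
\frac{\ip{a^t-a_i^*}{z^t-u}}{p_i}+\frac{\|\Delta_t\|^2}{4\eta}\ge\frac{\ip{a^t-a_i^*}{\Delta_t}}{p_i}+\frac{\|\Delta_t\|^2}{4\eta}\ge-\frac{4\eta l_i^2}{p_i^2}.
\]
By Lemma~\ref{lem:visits}, $\E N_j\le2p_jS$. Under either option, Lemma~\ref{lem:main} therefore yields
\[
\mu\,\E\sum_t\frac{q_{i_t}}{p_{i_t}}\|z^t-u\|^2\le\frac{3\|z^0-u\|^2}{4\eta}+8\eta(Q+SV').
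\]
Insert this in~\eqref{eq:output}, with $\eta=12/(\mu S)$ and $S\ge288\tau$:
\begin{equation}\label{eq:phase}
\E\|z^+-u\|^2\le\frac14\|z^0-u\|^2+\frac{192}{\mu^2}\Big(\frac Q{S^2}+\frac{V'}S\Big).
\end{equation}

Let $P_\mu(y)=\min_w[P(w)+\frac\mu2\|w-y\|^2]$. The target $u$ of phase $k$ attains the minimum in $P_{\mu_k}(w^k)$. Also $P_{\mu_{k+1}}(w^{k+1})\le P(u)+2\mu_k\|w^{k+1}-u\|^2$. By~\eqref{eq:phase} and the choice of $S_k$,
\[
\E P_{\mu_{k+1}}(w^{k+1})-\E P_{\mu_k}(w^k)\le\frac{384}{\mu_k}\Big(\frac Q{S_k^2}+\frac{V'}{S_k}\Big)\le\frac{768}{4900}\Big(\frac9{16}\Big)^k\epsilon.
\]
These increments sum to less than $3\epsilon/8$, and $P_{\mu_0}(w^0)\le P(w^*)+\epsilon/2$.

Finally, let $u$ attain the minimum in $P_{\mu_J}(w^J)$. The function minimized by $\hat w$ is $\mu_J$-strongly convex, and $f$ is $\bar L$-Lipschitz. Hence
\[
P(\hat w)\le P_{\mu_J}(w^J)+\bar L\|\hat w-u\|-\frac{\mu_J}2\|\hat w-u\|^2\le P_{\mu_J}(w^J)+\frac{\bar L^2}{2\mu_J}.
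\]
The last term is at most $\epsilon/8$. The number of steps is at most $3\bar S+(288\tau+1)J$.
\end{proof}

\begin{cor}
If $r$ is $1$-strongly convex and $\epsilon\le\bar L^2/\lambda$, expected error $\epsilon$ is achieved in
\[
O\Big(\frac{V'}{\lambda\epsilon}+\frac\Gamma{\sqrt{\lambda\epsilon}}+\tau\log\frac{2\bar L^2}{\lambda\epsilon}\Big)
\]
steps.
\end{cor}
\begin{proof}
Put $R^2=\epsilon/\lambda$. Start at the minimizer of $r$, which is within $\bar L/\lambda$ of $w^*$. Run phases with $\psi=\lambda r$, $\eta=12/(\lambda S)$ and lengths $S=S_{J-1},\ldots,S_0$, in that order. By~\eqref{eq:phase}, the resulting point $w^0$ satisfies
\[
\E\|w^0-w^*\|^2\le\Big(\frac14+\frac{384}{4900}\cdot\frac{16}7\Big)R^2\le R^2.
\]
This is all that the proof of Theorem~\ref{thm:lip} needs from $w^0$.
\end{proof}

{\bf Remark.} We have $V\ge\bar L^2$, with equality exactly when $p_j\propto L_j$. In that case $N=S$ and $\sum_tl_{i_t}^2/p_{i_t}^2=SV$ on every path. The condition $S\ge288\tau$ can then be dropped, and $\tau$ can be replaced by $1$ in both bounds.

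\subsection{Smooth Losses}
Let $\nabla\phi_j$ be $H_j$-Lipschitz, with $H_j>0$, and let $r$ be $1$-strongly convex. Put $m_j=H_j/n$ and $\bar H=\sum_jm_j$, and define
\begin{equation}\label{eq:Lambda}
W=\max_j\frac{m_j}{p_j^2},\qquad\Lambda=\sqrt{Q(m)+W}.
\end{equation}

\subsubsection{Algorithm}
In Algorithm~\ref{alg:smooth}, each example keeps its own query point $y_j$ and the gradient $b_j=\nabla f_j(y_j)$. Only the gradient oracle is used.

\begin{algorithm}[ht]
\caption{Markovian importance sampling for smooth losses}\label{alg:smooth}
\begin{algorithmic}
\STATE {\bf Input}: the number of phases $J$.
\STATE {\bf Initialize}: $\psi=\lambda r$, $q_j=m_j/\bar H$, $\eta=1/(2\Lambda\sqrt\lambda)$, $\kappa_j=2\eta m_j/p_j$, $S=\lceil8\Lambda/\sqrt\lambda+72\tau\rceil$.
\STATE Set $z=0$ and all $y_j=0$. Follow the chain until every $b_j=\nabla f_j(0)$ has been recorded.
\FOR{each of $J$ phases}
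\STATE Set $z^0=z$, $\theta_j^0=b_j-q_j\sum_kb_k$, $\sigma^0=0$;
\FOR{$t=1,\ldots,S$, with $i=i_t$}
\STATE Apply~\eqref{eq:primal} and~\eqref{eq:dual} with $F_t(w)=\ip{b_i+p_i\sigma^{t-1}}{w}$;
\STATE Set $y^t=(z^t+\kappa_iy_i)/(1+\kappa_i)$ and $\sigma^t=(\nabla f_i(y^t)-b_i)/p_i$;
\STATE Replace $(y_i,b_i)$ by $(y^t,\nabla f_i(y^t))$;
\ENDFOR
\STATE Set $z=z^+$;
\STATE If $N_j\ge p_jS/2$, draw $(y_j,b_j)$ uniformly from the $N_j$ pairs computed for $j$ in this phase;
\STATE For all other $j$, restore the pair held at the start of the phase;
\ENDFOR
\STATE {\bf Output}: $z$ and $\hat w=\arg\min_w[\ip{\sum_jb_j}{w}+\lambda r(w)+\bar H\|w-z\|^2]$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}
\begin{thm}\label{thm:smooth}
For every sampler and every initial state, Algorithm~\ref{alg:smooth} takes $O(\tau\log n+J(\tau+\Lambda/\sqrt\lambda))$ steps in expectation, and
\[
\E\|z-w^*\|^2\le2^{-J}\Big(1+\frac{\bar H}\lambda\Big)\|w^*\|^2,\qquad
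\E P(\hat w)-P(w^*)\le2^{-J}\lambda\Big(1+\frac{\bar H}\lambda\Big)^2\|w^*\|^2.
\]
\end{thm}
\begin{proof}
The expected time to visit all states is at most $\tau(1+\ln n)$, by Matthews' bound~\cite[Chapter 2]{af}. Put $u=w^*$ and
\[
D_j(y)=f_j(y)-f_j(u)-\ip{\nabla f_j(u)}{y-u},\qquad\mathcal E=\lambda\|z-u\|^2+\sum_jD_j(y_j).
\]
Initially $\mathcal E\le(\lambda+\bar H)\|u\|^2$. We show that each phase halves its expectation.

At step $t$ we have $z^t-u=(y^t-u)+\kappa_i(y^t-y_i)$, where $y_i$ is the point before replacement. Convexity gives $\ip{\nabla D_i(y^t)}{y^t-u}\ge D_i(y^t)$. Since $D_i$ is also $m_i$-smooth~\cite[Theorem 2.1.5]{nesterov},
\[
\ip{\nabla D_i(y^t)}{y^t-y_i}\ge D_i(y^t)-D_i(y_i)+\frac{p_i^2\|\sigma^t\|^2}{2m_i}.
\]
Moreover $a^t-a_i^*=\nabla D_i(y^t)+p_i(\sigma^{t-1}-\sigma^t)$. Therefore
\[
\frac{\ip{a^t-a_i^*}{z^t-u}}{p_i}\ge\frac{D_i(y^t)}{p_i}+\frac{\kappa_i}{p_i}\big(D_i(y^t)-D_i(y_i)\big)+\eta\|\sigma^t\|^2+\ip{\sigma^{t-1}-\sigma^t}{z^t-u}.
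\]
Sum over $t$, and let $\bar D$ be the value of $\sum_jD_j(y_j)$ at the start of the phase. The second term telescopes for each example, and its sum is at least $-2\eta W\bar D$. The last term sums to
\[
\sum_{t=1}^S\ip{\sigma^{t-1}}{\Delta_t}-\ip{\sigma^S}{z^S-u}\ge-\eta\sum_{t=1}^S\|\sigma^t\|^2-\sum_{t=1}^S\frac{\|\Delta_t\|^2}{4\eta}-\frac{\|z^S-u\|^2}{4\eta}.
\]
In the norm $\|\cdot\|_m$, the table $\theta^0-\theta^*$ is the orthogonal projection of the initial list $(\nabla D_j(y_j))_j$ onto the balanced tables. Since $\|\nabla D_j\|^2\le2m_jD_j$, we get $\|\theta^0-\theta^*\|_m^2\le2\bar D$. Lemma~\ref{lem:main} now gives
\[
\E\sum_t\frac{D_{i_t}(y^t)+\lambda q_{i_t}\|z^t-u\|^2}{p_{i_t}}\le\frac{3\|z^0-u\|^2}{4\eta}+4\eta\Lambda^2\bar D\le\frac{2\Lambda}{\sqrt\lambda}\,\mathcal E.
\]
By Lemma~\ref{lem:visits}, the expected new value of $D_j(y_j)$ is at most $\frac2{p_jS}\E\sum_{t:i_t=j}D_j(y^t)$ plus $36\tau/S$ times its old value. Together with~\eqref{eq:output}, this bounds the expected new value of $\mathcal E$ by $(4\Lambda/\sqrt\lambda+36\tau)\mathcal E/S\le\mathcal E/2$.

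For the objective, let $b=\sum_jb_j$. The optimality of $\hat w$ and the $\bar H$-smoothness of $f$ give
\[
P(\hat w)-P(u)\le\bar H\|z-u\|^2+\ip{\nabla f(u)-b}{\hat w-u}-\frac{\bar H}2\|\hat w-u\|^2.
\]
By Cauchy--Schwarz, $\|\nabla f(u)-b\|^2\le2\bar H\sum_jD_j(y_j)$. So the right side is at most $(1+\bar H/\lambda)\mathcal E$.
\end{proof}

\subsection{Lower Bounds}
In this subsection the chain starts from $p$ and runs for $T\ge\tau$ steps. The algorithm may be randomized and may know $i_1,\ldots,i_T$ in advance. Its query points and its output $\hat w$ have norm at most $R_0$. The number $R_0$ is arbitrary and affects only the dimension of the hard instances.

Let $\mathcal S$ be the set of powers of two in $[1/4,2\tau]$, so that $|\mathcal S|\le\log_2(16\tau)$. Choose a state $x$, an entry $c$ of row $x$ of $M$, a level $s\in\mathcal S$ and a sign. They define a \emph{cut}
\begin{equation}\label{eq:cut}
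A=\{j:\ s\le\pm(M_{xj}-c)<2s\},\qquad B=\{j:\ \pm(M_{xj}-c)\le0\}.
\end{equation}
The \emph{counter} $k(t)$ of the cut starts at $0$. It increases by one at step $t$ if it is even and $i_t\in A$, or if it is odd and $i_t\in B$. The first lemma says that the chain crosses a cut rarely.

\begin{lemma}\label{lem:cross}
The counter of a cut of level $s$ satisfies $\E k(T)\le10T/s$.
\end{lemma}
\begin{proof}
Read the path backwards and put $Y_t=M_{x,i_{T+1-t}}$. The reversed path is a chain with matrix $\Pi^*$. By~\eqref{eq:backward}, every increment of $Y$ has conditional mean at most $1$. Let $U$ count the upcrossings by $Y$ of $[c,c+s]$ or $[c-s,c]$, according to the sign. Passages between $A$ and $B$ cross this interval in alternating directions, so $k(T)\le2U+2$.

Follow Doob's argument, and sum the increments of $Y$ during attempted upcrossings. The expectation of this sum is at most $T$. The sum is at least $sU-2\tau$, because an unfinished attempt loses at most $2\tau$. Thus $\E k(T)\le2(T+2\tau)/s+2\le10T/s$, using $s\le2\tau\le2T$.
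\end{proof}

The second lemma divides the Lipschitz constants among many cuts.

\begin{lemma}\label{lem:dual}
There is a finite family of states $x_\omega$ and nonzero balanced vectors $g^\omega\in\R^n$ such that
\[
\sum_\omega(g_j^\omega)^2\le l_j^2\ \text{ for all }j,\qquad\sum_\omega(Mg^\omega)_{x_\omega}^2\ge\Big(\frac{3\Gamma}4\Big)^2,\qquad\sum_\omega\|g^\omega\|_1^2\le4\Gamma^2.
\]
\end{lemma}
\begin{proof}
Let $\Gamma_*^2$ be the supremum of the second sum under the first condition. By~\eqref{eq:poisson} and~\eqref{eq:var}, $0<\Gamma_*\le\Gamma$. To each finite family of states and balanced vectors, of any size, attach the vector with coordinates
\[
\sum_\omega(Mg^\omega)_{x_\omega}^2-\Gamma_*^2\sum_\omega(g_j^\omega)^2/l_j^2,\qquad j=1,\ldots,n.
\]
These vectors form a convex cone. By rescaling, each has a nonpositive coordinate. Separating the cone from the open positive orthant gives a probability vector $\nu$ with $(Mg)_x^2\le\Gamma_*^2\sum_j\nu_jg_j^2/l_j^2$ for all $x$ and all balanced $g$. For $0<\alpha<1$, the weights $m_j=l_j^2/((1-\alpha)\nu_j+\alpha/n)$ are feasible, and~\eqref{eq:var} gives $Q(m)\le\Gamma_*^2/(1-\alpha)$. Hence $\Gamma_*=\Gamma$, and a family with the first two properties exists.

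For any feasible $m$, \eqref{eq:poisson} and~\eqref{eq:var} give $|g_j^\omega|\le2p_j\sqrt{Q(m)}\|g^\omega\|_m$. So $\sum_\omega\|g^\omega\|_1^2\le4Q(m)\sum_jl_j^2/m_j\le4Q(m)$. Take the infimum over $m$.
\end{proof}

The hard instances consist of \emph{blocks}. A block has vectors $v_1,\ldots,v_K$. All vectors of all blocks are independent and uniform on the unit spheres of mutually orthogonal copies of $\R^{d_0}$. Within a block, write $y_k=\ip{v_k}{w}$, let $y_0$ be a constant, and define the \emph{links}
\[
\ell_k(w)=[y_{k-1}-y_k-\delta]_+,\qquad k=1,\ldots,K,
\]
where $\delta>0$ is small. The oracle returns the subgradient of least norm. Each block has a counter. A point is \emph{blind at time $t$} if, in every block, $|y_k|<\delta/2$ for all $k>k(t)$.

\begin{thm}\label{thm:lowlip}
Fix any sampler, any $L_1,\ldots,L_n,R>0$ and any $T\ge\tau$, and let $r=0$. In sufficiently high dimension, every algorithm that uses the proximal oracle has an instance with $L_j$-Lipschitz losses and $\|w^*\|\le R$ on which
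\[
\E P(\hat w)-P(w^*)\ge\frac{R\Gamma}{CT\sqrt{\log(2\tau)}}.
\]
An algorithm that uses only the first-order oracle also has such an instance with expected error at least $\frac15R\sqrt{V/T}$.
\end{thm}
\begin{proof}
\emph{The cuts.} Take a pair $(x,g)$ from Lemma~\ref{lem:dual}. Let $c$ be an entry of row $x$ of $M$ that is a median for the weights $|g_j|$. Form the cut~\eqref{eq:cut} for every level and sign. Its \emph{mass} is $a=\sum_{j\in A}|g_j|$. Define
\[
\alpha_j=|g_j|\ \text{ on }A,\qquad\alpha_j=\frac{a|g_j|}{\sum_{k\in B}|g_k|}\ \text{ on }B,\qquad\alpha_j=0\ \text{ elsewhere}.
\]
Then $\alpha$ sums to $a$ on each of $A$ and $B$. For a fixed sign, the masses of all levels add up to at most $\sum_{k\in B}|g_k|$, because $c$ is a median. An index lies either in both sets $B$ and no set $A$, or in one set $B$ and at most one set $A$. So the values $\alpha_j^2$ over the cuts of this pair add up to at most $2g_j^2$.

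Let $\beta$ range over the cuts of all pairs. Then $\sum_\beta\alpha_{\beta j}^2\le2l_j^2$. For each pair, since $g$ is balanced,
\[
|(Mg)_x|\le\sum_j|g_j||M_{xj}-c|\le\frac{\|g\|_1}4+2\sum_{\beta\text{ of this pair}}a_\beta s_\beta.
\]
Each pair has $2|\mathcal S|$ cuts. Take Euclidean norms over the pairs, and use Cauchy--Schwarz and Lemma~\ref{lem:dual}:
\begin{equation}\label{eq:mass}
\frac{3\Gamma}4\le\frac\Gamma2+2\sqrt{2|\mathcal S|}\Big(\sum_\beta a_\beta^2s_\beta^2\Big)^{1/2}.
\end{equation}

\emph{The instance.} Give cut $\beta$ a block with $K_\beta=\lceil20T/s_\beta\rceil\le22T/s_\beta$ vectors. Choose $R_\beta\propto a_\beta s_\beta$ with $\sum_\beta R_\beta^2=R^2$, and put $y_{\beta,0}=R_\beta/\sqrt{K_\beta}$. Define
\[
f_j=\sum_{\beta:\,j\in A_\beta}\frac{\alpha_{\beta j}}{2\sqrt{K_\beta}}\sum_{k\text{ odd}}\ell_{\beta,k}+\sum_{\beta:\,j\in B_\beta}\frac{\alpha_{\beta j}}{2\sqrt{K_\beta}}\sum_{k\text{ even}}\ell_{\beta,k}.
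\]
Each vector occurs in at most one link of $f_j$. So the Lipschitz constant of $f_j$ is at most $\frac12(\sum_\beta\alpha_{\beta j}^2)^{1/2}\le l_j$. The sum of the losses is
\[
f=\sum_\beta\frac{a_\beta}{2\sqrt{K_\beta}}\sum_{k=1}^{K_\beta}\ell_{\beta,k}\ \ge0.
\]
It vanishes at $w^*=\sum_\beta y_{\beta,0}\sum_kv_{\beta,k}$, which has norm $R$.

\emph{The error.} Suppose the query of step $t$ is blind at time $t-1$. In each block, the links with $k\ge k(t-1)+2$ vanish near the query. The links of $f_{i_t}$ use disjoint coordinates, so the proximal map leaves the coordinates of those links unchanged. Link $k(t-1)+1$ occurs in $f_{i_t}$ only if the counter increases. Thus the answer is unchanged when all links beyond $k(t)$ are deleted. By Lemma~\ref{lem:hide}, $\hat w$ is blind at time $T$ with probability tending to one as $d_0\to\infty$.

By Lemma~\ref{lem:cross}, $k_\beta(T)<K_\beta$ with probability at least $1/2$. On that event, a blind $\hat w$ has $\sum_k\ell_{\beta,k}(\hat w)\ge y_{\beta,0}-(K_\beta+1)\delta$. Taking $\delta$ small and then $d_0$ large, we obtain a lower bound on $\E f(\hat w)$ arbitrarily close to
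\[
\sum_\beta\frac{a_\beta R_\beta}{4K_\beta}\ge\frac R{88T}\Big(\sum_\beta a_\beta^2s_\beta^2\Big)^{1/2}.
\]
Some fixed choice of the vectors does at least as well as the average. Now~\eqref{eq:mass} gives the first claim.

\emph{The first-order oracle.} Give example $j$ its own block, with $K_j=\lceil2p_jT\rceil\le4p_jT$ vectors. Its counter is the number of visits to $j$. Choose $R_j\propto l_j/\sqrt{p_j}$ with $\sum_jR_j^2=R^2$, and let
\[
f_j(w)=l_j\max_{1\le k\le K_j}\big[R_j/\sqrt{K_j}-y_{j,k}-k\delta\big]_+.
\]
Again $f$ vanishes at a point of norm $R$. At a blind query, the terms beyond $k(t-1)+1$ are strictly dominated before the positive part is taken, so Lemma~\ref{lem:hide} applies. Each final counter is below $K_j$ with probability at least $1/2$. The same limit gives the bound $\sum_jl_jR_j/(2\sqrt{K_j})\ge\frac14R\sqrt{V/T}$.
\end{proof}

\begin{thm}\label{thm:lowsmooth}
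Fix any sampler, any $H_1,\ldots,H_n,\lambda>0$ and any $T\ge\tau$, and let $r=\frac12\|\cdot\|^2$. In sufficiently high dimension, every algorithm that uses the first-order oracle has an instance with $H_j$-smooth convex losses and $w^*\ne0$ on which
\[
\E\|\hat w-w^*\|^2\ge\frac12\exp\Big(-\frac{CT\sqrt{\lambda\log(2\tau)}}\Lambda\Big)\|w^*\|^2.
\]
\end{thm}
\begin{proof}
We use one block, with $y_0=1$. We construct losses whose sum is $f=\frac a2\sum_k\ell_k^2$, and a counter that satisfies
\begin{equation}\label{eq:speed}
\E k(T)\le CT\sqrt{a\log(2\tau)}/\Lambda.
\end{equation}
If $W\ge\Lambda^2/2$, take $j$ attaining $W$. Put $a=m_j/4$ and $f_j=f$, and let the other losses vanish. Then $f_j$ is $m_j$-smooth. The counter is the number of visits to $j$, so $\E k(T)=p_jT$ and~\eqref{eq:speed} holds.

Otherwise $Q(m)\ge\Lambda^2/2$, and $\bar H\le W\le\Lambda^2/2$. Take $x$ attaining $Q(m)$, and let $c$ be an entry of row $x$ that is a median for the weights $m$. Write $m(A)=\sum_{j\in A}m_j$. By~\eqref{eq:var},
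\[
Q(m)\le\frac{\bar H}{16}+4\sum_{\text{cuts}}m(A)s^2.
\]
So some cut has $m(A)s^2\ge\Lambda^2/(32|\mathcal S|)$. Put $f_j=\frac{m_j}4\sum_{k\text{ odd}}\ell_k^2$ on $A$, put $f_j=\frac{m_jm(A)}{4m(B)}\sum_{k\text{ even}}\ell_k^2$ on $B$, and put $f_j=0$ elsewhere. Each $f_j$ is $m_j$-smooth because $m(A)\le m(B)$. Here $a=m(A)/2$, and Lemma~\ref{lem:cross} gives~\eqref{eq:speed}. In both cases Lemma~\ref{lem:hide} applies as before.

Let $\rho\in(0,1)$ solve $a(1-\rho)^2=\lambda\rho$. Then $\ln(1/\rho)\le(1-\rho)/\sqrt\rho=\sqrt{\lambda/a}$. For $\delta=0$, the gradient of $P$ at $\sum_k\rho^kv_k$ is a multiple of $v_K$ of norm at most $a\rho^K$. By strong convexity, $w^*$ is arbitrarily close to this point when $K$ is large and then $\delta$ is small. A blind output therefore has $\|\hat w-w^*\|^2\ge\rho^{2k(T)}\|w^*\|^2$, up to an arbitrarily small error. Jensen's inequality gives $\E\rho^{2k(T)}\ge\exp(-2\sqrt{\lambda/a}\,\E k(T))$. Now apply~\eqref{eq:speed}.
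\end{proof}

{\bf Remark.} Theorems~\ref{thm:lowlip} and~\ref{thm:lowsmooth} match the coefficients $\Gamma$ and $\Lambda$ in Theorems~\ref{thm:lip} and~\ref{thm:smooth} within a factor $O(\sqrt{\log(2\tau)})$. They match the coefficient $V$ within a constant.

\section{Applications}\label{sec:app}
\subsection{Independent Sampling}
If every row of $\Pi$ equals $p^\top$, then $M_{xj}=\one\{x=j\}/p_j-1$. So $Q(m)\le\max_jm_j/p_j^2$, and
\[
\Lambda\asymp\max_j\frac{\sqrt{H_j/n}}{p_j},\qquad\Gamma^2\le\sum_j\frac{l_j^2}{p_j^2}.
\]
The first expression is minimized by $p_j\propto\sqrt{H_j}$, the square-root rule of~\cite{aqry}. For equal constants and uniform $p$, we recover the $\sqrt n$ rates of~\cite{ws}.

\subsection{Chains with the Importance Distribution}
Suppose now that $p_j\propto L_j$, as prescribed in~\cite{zz}. A Metropolis walk on any connected graph can be given this stationary distribution, and it is reversible. Call a chain \emph{transitive} if the permutations preserving $\Pi$ act transitively on the states.

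\begin{thm}\label{thm:spec}
Let $l_j=\bar Lp_j$, and let $t_2$ be as in~\eqref{eq:t2}.
\begin{enumerate}
\item[(i)] Every sampler satisfies $\Gamma\ge\bar Lt_2$.
\item[(ii)] Every reversible sampler satisfies $\Gamma\le C\bar Lt_2\log(2\tau)$.
\item[(iii)] If the sampler is transitive and $\Pi$ is a normal matrix, then $\Gamma=\bar Lt_2$. If also all $H_j$ are equal, then $t_2\sqrt{\bar H}\le\Lambda\le3t_2\sqrt{\bar H}$.
\end{enumerate}
\end{thm}
\begin{proof}
The subspace $\{g:p^\top g=0\}$ is invariant under $Z$, which has eigenvalues $1/(1-\xi_k)$ there. Since $|1-\xi_k|\le2$, we have $t_2^2\ge n/8$.

(i) Take a feasible $m$ and put $\nu_j=l_j^2/m_j$. The matrix $Z'_{xj}=p_jG_{xj}$ agrees with $Z$ on that subspace. By Schur's inequality, the squared moduli of its eigenvalues sum to at most the squared Frobenius norm of any similar matrix. Conjugating by $\mathrm{diag}(\nu)^{1/2}$ gives
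\[
t_2^2\le\sum_x\nu_x\sum_j(Z'_{xj})^2/\nu_j\le Q(m)/\bar L^2.
\]

(ii) Here $M$ is symmetric. Put $\gamma_j^2=\sum_yp_yM_{jy}^2$, so that $\sum_jp_j\gamma_j^2=\mathrm{tr}\,Z^2=t_2^2$. The weights $m_j=\bar L^2(1+t_2^2)p_j/(1+\gamma_j^2)$ are feasible. Fix $x$, let $v_j=M_{xj}$, and let $c$ be an entry of $v$ that is a median under $p$. By~\eqref{eq:var}, it suffices to prove
\begin{equation}\label{eq:log2}
\sum_j\frac{p_j(v_j-c)^2}{1+\gamma_j^2}\le C\log^2(2\tau).
\end{equation}
Consider the Dirichlet form
\[
\mathcal D(g,g')=\sum_jp_jg_j((I-\Pi)g')_j=\frac12\sum_{j,y}p_j\Pi_{jy}(g_j-g_y)(g'_j-g'_y).
\]
For a cut $(A,B)$ of level $s$, let $g=\min\{s,[\pm(v-c)]_+\}$. This is a monotone $1$-Lipschitz function of $v$. So~\eqref{eq:backward} gives $\mathcal D(g,g)\le|\mathcal D(g,v)|=|g_x-p^\top g|\le s$. Also $g=s$ on $A$, and $p^\top g\le s/2$. For every nonempty $A'\subseteq A$ it follows that
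\[
\frac{p(A')s}2\le\mathcal D(g,Z\one_{A'})\le\sqrt{s\,\mathcal D(Z\one_{A'},Z\one_{A'})},
\]
while
\[
\mathcal D(Z\one_{A'},Z\one_{A'})=\sum_{j,y\in A'}p_jp_yM_{jy}\le p(A')^{3/2}\max_{j\in A'}\gamma_j.
\]
Hence $\max_{j\in A'}\gamma_j^2\ge p(A')s^2/16$. Order $A$ by increasing $\gamma_j$, and apply this to each initial segment:
\[
\sum_{j\in A}\frac{p_js^2}{\gamma_j^2}\le16\Big(1+\ln\frac1{\min_jp_j}\Big)\le16(1+\ln(2\tau)).
\]
There are $2|\mathcal S|$ cuts, and the indices with $|v_j-c|<1/4$ contribute at most $1/16$. This proves~\eqref{eq:log2}.

(iii) Now $p$ is uniform, all rows of $Z$ have the same length, and $\|Z\|_F=t_2$. For constant weights $m_j=a/n$ we have $G=M=nZ$, so $Q(m)=at_2^2$. Taking $a=\bar L^2$ and using (i) gives $\Gamma=\bar Lt_2$. Taking $a=\bar H$ gives $\Lambda^2=\bar H(t_2^2+n)\le9\bar Ht_2^2$.
\end{proof}

\subsection{Networks and Sharded Data}
Let all losses have the same constants. Part (iii) of Theorem~\ref{thm:spec} applies to each sampler in Table~\ref{tab:ex}. The table compares $t_2$ with the factors paid by the two reductions of Section~\ref{sec:related}.

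\begin{table}[ht]
\centering
\caption{Orders of magnitude of the factor multiplying $\bar LR/\epsilon$ or $\sqrt{\bar H/\lambda}$.}\label{tab:ex}
\begin{tabular}{|l|c|c|c|}\hline
Sampler & $\tau$ & $\tmix\sqrt n$ & $t_2$\\\hline\hline
independent draws & $n$ & $\sqrt n$ & $\sqrt n$\\
cyclic order & $n$ & does not mix & $n$\\
torus of dimension $2$ & $n\log n$ & $n^{3/2}$ & $n$\\
torus of dimension $3$ & $n$ & $n^{7/6}$ & $n^{2/3}$\\
torus of dimension $4$ & $n$ & $n$ & $\sqrt{n\log n}$\\
torus of fixed dimension $D\ge5$ & $n$ & $n^{1/2+2/D}$ & $\sqrt n$\\
$B\ge2$ shards, redrawn at rate $1/b$ & $n+bB$ & $b\sqrt n$ & $\sqrt n+b\sqrt B$\\\hline
\end{tabular}
\end{table}

For the lazy walk on a $D$-dimensional torus with $n$ vertices, the eigenvalue at frequency $k$ satisfies $1-\xi_k\asymp|k|^2n^{-2/D}$. Summing $|k|^{-4}$ over the nonzero frequencies gives the last column.

In the sharded sampler, the data are split into $B$ equal shards. Each step redraws the current shard uniformly with probability $1/b$, and then draws an example uniformly from it. Here
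\[
t_2^2=(B-1)b^2+n-B.
\]
So a shard can be kept for about $\sqrt{n/B}$ draws at a constant-factor loss in every bound, even though the mixing time is then of order $\sqrt{n/B}$.

In general, update~\eqref{eq:dual} costs $O(nd)$ arithmetic operations. For the sharded sampler,
\[
G_{xj}=n\one\{x=j\}+(b-1)B\,\one\{x,j\text{ share a shard}\}-b.
\]
The table can then be stored as one vector per example, one per shard and one global vector, and the update costs $O(d)$.

\section{Conclusion}\label{sec:conclusion}
For every Markov sampler and every set of individual constants, we determined the oracle complexity of convex finite-sum minimization up to logarithmic factors, for budgets beyond the hitting time. The variance criterion of importance sampling gives the leading term for subgradient methods. The effect of dependence is measured by $\Gamma$ or $\Lambda$, and under the conditions of Theorem~\ref{thm:spec} by the single number $t_2$.

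Several questions remain. We have not characterized budgets below $\tau$, and we do not know whether the factor $\sqrt{\log(2\tau)}$ can be removed. The algorithms use the transition matrix and store $O(n)$ vectors, and their optimality concerns oracle calls and not arithmetic. Samplers whose state is more than the current index, such as random reshuffling~\cite{rr}, are not covered.

\section*{Appendix}
\begin{lemma}\label{lem:visits}
From any initial state, the number $N_j$ of visits to $j$ in $S$ steps satisfies $|\E N_j/p_j-S|\le\tau$. If $S\ge\tau$, then for every probability vector $q$,
\[
\Pr\Big(\sum_jq_jN_j/p_j<S/2\Big)\le36\tau/S.
\]
\end{lemma}
\begin{proof}
Summing~\eqref{eq:forward} along the path gives $\E N_j/p_j-S=M_{i_1j}-\E M_{i_{S+1}j}$, which is the first claim. Let $N_j(t)$ count the visits in the first $t$ steps. Apply the first claim from the time of each visit:
\begin{align*}
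\E N_j^2&\le2\sum_{t=1}^S\Pr(i_t=j)\,p_j(S-t+1+\tau)=2p_j\Big(\sum_{t=1}^S\E N_j(t)+\tau\E N_j\Big)\\
&\le p_j^2(S^2+S+4S\tau+2\tau^2).
\end{align*}
Hence $\E(N_j/p_j-S)^2\le S+6S\tau+2\tau^2\le9S\tau$. By convexity the same bound holds for $\sum_jq_jN_j/p_j$. Chebyshev's inequality gives the second claim.
\end{proof}

\begin{lemma}\label{lem:hide}
Suppose each block has a nondecreasing counter that starts at zero and is determined by the path. Suppose that for each step $t$ there is a truncated answer, which depends only on the query, the path and the vectors $v_{\beta,k}$ with $k\le k_\beta(t)$, and which equals the true answer whenever the query is blind at time $t-1$. Then the output is blind at time $T$ with probability at least
\[
1-\frac{4(T+1)R_0^2\sum_\beta K_\beta}{d_0\delta^2}.
\]
\end{lemma}
\begin{proof}
Fix the path and the coins of the algorithm, and run it with the truncated answers. Regard the output as query $T+1$. Query $t$ is independent of each $v_{\beta,k}$ with $k>k_\beta(t-1)$. Their inner product therefore has second moment at most $R_0^2/d_0$. By Chebyshev's inequality and a union bound, all queries are blind with the stated probability. On that event the true and truncated runs coincide, by induction on $t$.
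\end{proof}

\end{document}
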